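\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TP}{T_{\mathrm{PMC}}}
\newcommand{\hk}{\hat{\kappa}}

\begin{document}

\title{Non-Convex Sparse Reinforcement Learning Changes the Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The projective minimax concave (PMC) penalty was recently combined with least-squares
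temporal-difference (LSTD) learning, in order to remove the bias of the $\ell_1$ norm when many
features are irrelevant. This work determines which Q-function the resulting fixed point estimates.
Consider $m$ on-policy samples, many more Gaussian irrelevant features, a PMC subspace of dimension
$q$, and a fraction $\theta$ of the admissible concavity. There is a fixed point that discards all
irrelevant features, but it converges to a multiple of the LSTD solution for the discount factor
$\gamma/(1-\theta q/m)$ instead of $\gamma$. It is the only fixed point if $\theta<1-\gamma$. For
$q=m$, this threshold is sharp. Above it, two further branches appear, on which the effective discount
factor adjusts itself to one: up to scale and an additive constant, they solve the
\emph{average-cost} problem. Iterating the regularized Bellman mapping from zero leads to one of these
branches. In the same regime, the weak Minty variational inequality fails for every value of its
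parameter.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} discount factor $\gamma$ is part of the specification of a
reinforcement-learning (RL) task, since it decides how far ahead the agent plans. A regularizer
belongs instead to the estimation procedure, and its influence is expected to fade as data accumulate.
This manuscript shows that a penalty designed to reduce estimation bias can change the task itself.

\subsection{Sparse policy evaluation}

With more features than samples, least-squares temporal-difference (LSTD) learning has to be
regularized. Kolter and Ng~\cite{kolter} placed an $\ell_1$ penalty inside its projection step. The
resulting fixed point, known as LARS-TD or LASSO-TD, was analyzed by Ghavamzadeh \textit{et
al.}~\cite{lassotd}. On-policy, its fitted values are unique, and its error bound depends only
logarithmically on the number of features. It does, however, shrink the relevant weights.

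\subsection{Debiasing by non-convex penalties}

In regression, the minimax concave (MC) penalty removes this shrinkage. Under suitable conditions it
returns the oracle estimator, that is, least squares on the relevant features~\cite{zhang,loh}. The
projective MC (PMC) penalty~\cite{yukawa} composes the concave part of the MC penalty with a
projection, so that underdetermined problems stay convex.

Suzuki and Slavakis~\cite{source,sourceconf} brought the PMC penalty into LSTD and made the rank $q$
of the projection a hyperparameter. They reported large gains on tasks padded with Gaussian irrelevant
features. Their theory concerns the computation of a fixed point, and their policy-iteration bound
takes its closeness to the Q-function as a hypothesis. The following question appears not to have been
asked: \textit{when irrelevant features are plentiful, which control problem does the PMC-regularized
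fixed point solve?}

\subsection{Contributions}

Let $m$ be the number of samples, and let $\theta\in[0,1]$ be the concavity of the penalty relative to
the largest value allowed in~\cite{source}. The question is answered as follows.

\begin{enumerate}
\item The penalty replaces $\gamma$ by $\gamma/(1-\theta q/m)$ (Theorem~\ref{thm:discount}). For
$\theta<1-\gamma$, the estimator is therefore consistent if and only if $\theta q/m\to0$, although it
discards all irrelevant features in either case. Inconsistency already occurs when the number of
irrelevant features is a fixed fraction of $m$ (Proposition~\ref{prop:proportional}).

\item For weak concavity, the leading bias is computed exactly (Proposition~\ref{prop:bias}). The
penalty can improve on LASSO-TD by a constant factor, but it cancels the bias only in a degenerate
case.

\item For $q=m$, a transition takes place at $\theta=1-\gamma$. Beyond it, the fixed points that
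discard the irrelevant features fall into three groups, two of which solve the average-cost problem
(Theorem~\ref{thm:average}). Value iteration selects one of these two (Theorem~\ref{thm:iteration}).
The effective discount factor is thus $\min\{\gamma/(1-\theta),1\}$.

\item The exact-convergence theorem of~\cite{source} assumes the weak Minty variational inequality
(MVI), whose validity for this problem is left open there. In the present model with $q=m$, it holds
for $\theta<1-\gamma$ and fails for $\theta>1-\gamma$.
\end{enumerate}

\subsection{Prior art on regularization and discounting}

The closest idea is due to Amit, Meir, and Ciosek~\cite{amit}: lowering the discount factor of TD
learning is equivalent to adding a quadratic penalty on the fitted values. Their identity is used here
with the opposite sign. What is new is that a sparsity penalty turns into such a quadratic term, and
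that its saturation stops the discount factor at one. Noise features are known to act as a ridge
penalty on minimum-norm least squares~\cite{kobak}. There they carry nonzero weights, whereas here
their weights vanish and they act only through the projection. Error bounds for the generalized MC
penalty~\cite{selesnick}, which also preserves convexity, are given in~\cite{liu}. They cover neither
PMC nor TD learning. The average-cost limit found below is the TD fixed point of Tsitsiklis and Van
Roy~\cite{tvr}, and the linearization of a clipped Gaussian signal used to derive it goes back to
Bussgang~\cite{bussgang}.

\subsection{Structure of the manuscript}

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} identifies the effective discount
factor, and Section~\ref{sec:average} treats the transition to average cost.
Section~\ref{sec:conclusions} discusses the scope of the results. All proofs are in the appendices.

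\section{Preliminaries}\label{sec:prelim}

The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\|X\|_{2\to\infty}$ is the largest
norm of a row of $X$. The all-ones vector is $\one$, and $\clip$ projects each entry of a vector onto
$[-1,1]$. Limits are taken as $m\to\infty$, and random quantities converge in probability. The symbols
$O_P$ and $o_P$ have their usual meaning, and ``w.h.p.'' means with probability tending to one.

\subsection{Background on RL}

A fixed, possibly randomized, policy is assumed to generate an irreducible Markov chain
$(Z_i)_{i\ge1}$ on a finite set $\mathfrak Z$ of state-action pairs. The one-step loss is
$g\colon\mathfrak Z\to\R$, and $\gamma\in(0,1)$. The \emph{informative features}
$\varphi\colon\mathfrak Z\to\R^d$ are linearly independent functions whose span contains the
constants, say $c^\top\varphi\equiv1$. With expectations taken in the stationary regime, let
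\begin{align*}
G&\coloneqq\Ex\,\varphi(Z_1)\varphi(Z_1)^\top, & C&\coloneqq\Ex\,\varphi(Z_1)\varphi(Z_2)^\top,\\
\bar b&\coloneqq\Ex\,\varphi(Z_1)g(Z_1), & \bar g&\coloneqq\Ex\,g(Z_1).
\end{align*}
Then $G\succ0$, and for $f=x^\top\varphi$,
\begin{equation}\label{eq:dirichlet}
x^\top(G-C)x=\tfrac12\,\Ex\,(f(Z_1)-f(Z_2))^2 .
\end{equation}
By irreducibility, this vanishes only for $x\in\R c$. The population LSTD weights for a discount
factor $\beta$ are
\[
x_\beta\coloneqq(G-\beta C)^{-1}\bar b
\]
whenever the inverse exists, as it does for $\beta\in[0,1)$. The target of estimation is $x_\gamma$.
The left and right null spaces of $G-C$ both equal $\R c$, so there is a unique $h_*$ with
\begin{equation}\label{eq:poisson}
(G-C)h_*=\bar b-\bar g\,Gc,\qquad c^\top Gh_*=0 .
\end{equation}
This is the average-cost TD fixed point~\cite{tvr}, normalized to have mean zero. If $\varphi$ spans
all functions on $\mathfrak Z$, then $x_\beta^\top\varphi$ is the $\beta$-discounted Q-function for
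$\beta<1$, and $h_*^\top\varphi$ is the differential Q-function.

\subsection{Data with irrelevant features}

As in the tests of~\cite{source}, every sample is padded with independent Gaussian features. Let
$F\in\R^{m\times d}$ have rows $\varphi(Z_i)^\top$, and let $\mathbf g\coloneqq(g(Z_i))_{i=1}^m$. Let
$E\in\R^{m\times N}$ have independent $\mathcal N(0,1)$ entries, independent of the chain. Any other
variance reduces to this one by rescaling all features. Set $n\coloneqq d+N$ and
\[
\Phi\coloneqq[F,E],\qquad \Phi'\coloneqq S\Phi ,
\]
where $(Sz)_i\coloneqq z_{i+1}$ and $z_{m+1}\coloneqq z_1$. Closing the trajectory in this way alters
one transition and makes $S$ orthogonal.

The sample moments $G_m\coloneqq F^\top F/m$, $C_m\coloneqq F^\top SF/m$, and
$b_m\coloneqq F^\top\mathbf g/m$ differ from $G$, $C$, and $\bar b$ by $O_P(m^{-1/2})$. Since
$Fc=\one$,
\begin{equation}\label{eq:constants}
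C_mc=C_m^\top c=G_mc,\qquad c^\top G_mc=1 .
\end{equation}
A weight vector is called \emph{clean} if it has the form $(x,0)$ with $x\in\R^d$, that is, if it
discards every irrelevant feature.

\subsection{The PMC-regularized Bellman mapping}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Phi^\top\Phi$. For $q$ with
$\lambda_q>0$, let $P$ be the orthogonal projection onto the span of the $q$ leading eigenvectors, any
tie being broken uniformly at random. For $\mu,\tau>0$, the penalty and the mapping of~\cite{source}
are
\begin{align*}
\Psi(u)&\coloneqq\|u\|_1-\min_{v}\big(\|v\|_1+\tfrac1{2\tau}\|Pu-v\|^2\big),\\
\TP(w)&\coloneqq\argmin_{u}\tfrac12\|\Phi u-\mathbf g-\gamma\Phi'w\|^2+\mu\Psi(u).
\end{align*}
The parameter $\tau$ is set through
\[
\mu/\tau=\theta\lambda_q,\qquad\theta\in[0,1].
\]
This is the range admitted in~\cite{source}, together with the limit $\theta=0$, which is LASSO-TD.

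\begin{problem}\label{prob:main}
Find $w\in\R^n$ such that $w\in\TP(w)$.
\end{problem}

The concave part of $\mu\Psi$ has gradient $-J$, where $J(u)\coloneqq\mu P\clip(Pu/\tau)$. Since
$\lambda_qP\preceq\Phi^\top\Phi$,
\begin{equation}\label{eq:hypo}
(J(u)-J(u'))^\top(u-u')\le\theta\|\Phi(u-u')\|^2 .
\end{equation}
Hence the objective in $\TP$ is convex, and $u\in\TP(w)$ if and only if
\begin{equation}\label{eq:kkt}
\Phi^\top(\mathbf g+\gamma\Phi'w-\Phi u)+J(u)\in\mu\,\partial\|u\|_1 .
\end{equation}
As shown in~\cite{source}, Problem~\ref{prob:main} therefore asks for a zero of
\[
\mathcal A(w)\coloneqq\Phi^\top(\Phi w-\gamma\Phi'w-\mathbf g)-J(w)+\mu\,\partial\|w\|_1 .
\]
The weak MVI~\cite{diakonikolas} holds if there are a zero $w^*$ and $\varpi\ge0$ such that
\begin{equation}\label{eq:mvi}
v^\top(w-w^*)\ge-\tfrac\varpi2\|v\|^2\quad\text{whenever }v\in\mathcal A(w).
\end{equation}
If $\theta\le1-\gamma$, then $\mathcal A$ is monotone by~\eqref{eq:hypo}, and \eqref{eq:mvi} holds at
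every zero with $\varpi=0$.

\section{Main Results}\label{sec:main}

The chain, $g$, $\varphi$, and $\gamma$ are fixed, while $N$, $\mu$, $q$, and $\theta$ are
deterministic and may depend on $m$. The following is assumed throughout.

\begin{assumption}\label{ass:mu}
$\sqrt{m\log N}=o(\mu)$ and $\mu=o(m)$.
\end{assumption}

This is the usual window for $\ell_1$ methods. The weight $\mu$ exceeds the chance correlations of the
irrelevant features, and the shrinkage $\mu/m$ vanishes.

\subsection{The effective discount factor}

Whenever the inverse exists, let
\[
\bar x(\kappa)\coloneqq((1-\kappa)G-\gamma C)^{-1}\bar b .
\]
For $\kappa<1$, this is a rescaled LSTD solution for another discount factor:
\begin{equation}\label{eq:effective}
\bar x(\kappa)=\frac{1}{1-\kappa}\,x_{\gamma/(1-\kappa)} .
\end{equation}

\begin{theorem}\label{thm:discount}
Let $N/m\to\infty$ and $\theta q/m\to\kappa$. Suppose that $(1-\kappa)G-\gamma C$ is invertible, which
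is automatic if $\kappa<1-\gamma$. Then the following hold w.h.p.
\begin{enumerate}
\item[(i)] Problem~\ref{prob:main} has a clean solution $(\hat x,0)$, and $\hat x\to\bar x(\kappa)$.
\item[(ii)] If $\theta<1-\gamma$, there is no other solution.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:discount}.
\end{IEEEproof}

For $\bar b\ne0$, the limit equals $x_\gamma$ only if $\kappa=0$. The distortion can be large under
mild concavity. If $\gamma=0.9$, $q=m$, and $\theta=0.09$, the effective horizon is $91$ steps instead
of $10$.

\begin{remark}
The MC penalty is flat at a large weight, so its concave part exerts a force of at most $\mu$ on that
weight. The projection $P$, however, spreads a clean vector over all $N$ irrelevant coordinates, and
each of them is too small to reach the flat region. Their joint effect is that of the term
$-\frac\kappa2\|Fx\|^2$, whose gradient is of order $m$.
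\end{remark}

\subsection{The bias under weak concavity}

A small inflation of the discount factor may offset the shrinkage. The two effects are of equal order
when $\theta q$ is comparable to $\mu$.

\begin{proposition}\label{prop:bias}
Let $N/m\to\infty$, $\liminf q/m>0$, and $\theta q/\mu\to\chi\in[0,\infty)$. If $x_\gamma$ has no zero
entry, the solution in Theorem~\ref{thm:discount} satisfies
\begin{equation}\label{eq:bias}
\frac m\mu(\hat x-x_\gamma)\to(G-\gamma C)^{-1}(\chi Gx_\gamma-\sign x_\gamma).
\end{equation}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:discount}.
\end{IEEEproof}

LASSO-TD corresponds to $\chi=0$. For indicator features and positive losses, the two terms
in~\eqref{eq:bias} have opposite signs in every coordinate. The error then first decreases and later
increases with $\chi$, so a tuned penalty does improve on LASSO-TD. The limit can vanish, however,
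only if all entries of $Gx_\gamma$ have the same magnitude. Otherwise the error remains of order
$\mu/m$, which is much larger than the error $O_P(m^{-1/2})$ of LSTD on the informative features
alone.

\subsection{Proportionally many irrelevant features}

\begin{proposition}\label{prop:proportional}
Let $N/m\to\rho\in(0,\infty)$ and $q/m\to\alpha\in(0,\min\{1,\rho\})$, and fix
$\theta\in(0,1-\gamma)$. Then w.h.p.\ Problem~\ref{prob:main} has a unique solution $(\hat x,0)$, and
\[
\hat x\to(G-\gamma C-\theta D)^{-1}\bar b .
\]
The matrix $D$, given in~\eqref{eq:D}, is a function of $G$ and satisfies $0\prec D\preceq G$. In
particular, $\hat x$ is inconsistent if $\bar b\neq0$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:discount}.
\end{IEEEproof}

For indicator features, $G$ and $D$ are diagonal. With $\kappa_z\coloneqq\theta D_{zz}/G_{zz}>0$, the
limit is then the Q-function for the loss $g(z)/(1-\kappa_z)$ and the state-dependent discount factor
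$\gamma/(1-\kappa_z)$.

\section{Transition to the Average-Cost Problem}\label{sec:average}

This section concerns the original PMC subspace~\cite{yukawa}, $q=m$, with $\theta>1-\gamma$. For
$\gamma=0.99$, this is $99\%$ of the admissible range of $\theta$. The discount factor
in~\eqref{eq:effective} now exceeds one. The corresponding estimate has mean
$c^\top G\bar x(\theta)=\bar g/(1-\gamma-\theta)$, which is negative when all losses are positive.
Other solutions, however, come into existence.

\begin{assumption}\label{ass:super}
$q=m$, $\theta\in(1-\gamma,1]$ is fixed, and $\mu^2=o(N)$.
\end{assumption}

Together with Assumption~\ref{ass:mu}, this implies $m\log N=o(N)$. All growth conditions of this
section hold, for example, if $N=m^{3/2}$ and $\mu=m^{3/5}$.

Let $p(t)\coloneqq\Pr(t|\xi|\le1)$ with $\xi\sim\mathcal N(0,1)$. This function decreases strictly
from $1$ to $0$ on $[0,\infty)$. Define $t_*$ and $R$ by
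\[
\theta\,p(t_*)=1-\gamma,\qquad R\coloneqq\frac{t_*\mu}{\theta\sqrt m}\to\infty .
\]
Split $x\in\R^d$ as $x=a(x)c+h(x)$, where $a(x)\coloneqq c^\top G_mx$ is the sample mean of the fitted
values $Fx$. Finally, with $h_*$ from~\eqref{eq:poisson}, let
\[
e_\pm(x)\coloneqq|a(x)/R\mp1|+\|h(x)-h_*/\gamma\| .
\]

\subsection{Classification of the clean solutions}

\begin{theorem}\label{thm:average}
Under Assumption~\ref{ass:super}, the following hold w.h.p.
\begin{enumerate}
\item[(i)] Problem~\ref{prob:main} has clean solutions $(x^+,0)$ and $(x^-,0)$ with
$e_\pm(x^\pm)\to0$.
\item[(ii)] Let $(1-\theta)G-\gamma C$ be invertible. Then, uniformly over all clean solutions
$(x,0)$,
\[
\min\{e_+(x),\,e_-(x),\,\|x-\bar x(\theta)\|\}\to0,
\]
and all three alternatives occur.
\item[(iii)] The weak MVI~\eqref{eq:mvi} fails for every $w^*\in\R^n$ and every $\varpi\ge0$.
\end{enumerate}
\end{theorem}

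\begin{IEEEproof}
See Appendix~\ref{app:average}.
\end{IEEEproof}

The proof shows that the effective discount factor at $x$ is $\gamma/(1-\hk(x))$, where
\begin{equation}\label{eq:khat}
\hk(x)\coloneqq\theta\,p(\theta\|Fx\|/\mu).
\end{equation}
While this factor exceeds one, the constant component of the estimate grows. The growth pushes more
irrelevant coordinates into the flat region of the penalty, which lowers $\hk$. The two effects balance
when the factor reaches one.

\subsection{The branch selected by value iteration}

\begin{theorem}\label{thm:iteration}
Let Assumption~\ref{ass:super} hold with $\theta<1$. Suppose that the chain is aperiodic, that
$\bar g>0$, and that $\mu/\sqrt m$ grows faster than every power of $\log N$. Then w.h.p.\ the
iteration $w_0=0$, $w_{k+1}\in\TP(w_k)$ is uniquely defined, every iterate is clean,
$w_k=(x^{(k)},0)$, and
\[
\limsup_{k\to\infty}e_+(x^{(k)})\to0\qquad(m\to\infty).
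\]
For $\bar g<0$, the same holds with $e_-$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:iteration}.
\end{IEEEproof}

\begin{remark}
Greedy actions are unaffected by positive scaling and by additive constants. Suppose that $\varphi$
spans all functions on $\mathfrak Z$ and that the limiting greedy actions are unique. For
$\theta<1-\gamma$, a policy-improvement step based on Theorem~\ref{thm:discount} is then w.h.p.\ the
exact step for the discount factor $\gamma/(1-\kappa)$. Under Theorem~\ref{thm:iteration}, it is the
exact step of average-cost policy iteration, and it does not depend on the value of $\gamma$ supplied
by the user.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

With many irrelevant features, the PMC penalty was shown to lengthen the planning horizon of LSTD. For
$q=m$, the horizon becomes infinite at $\theta=1-\gamma$, where uniqueness and the weak MVI are also
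lost. Convexity of the inner problem is therefore not a sufficient guide for choosing $\tau$ and $q$.

The results are asymptotic and on-policy, and no numerical tests are reported. They do not contradict
the tuned finite-sample gains in~\cite{source}, since Proposition~\ref{prop:bias} allows for such
gains. Two questions remain open for $\theta\ge1-\gamma$: (i) the description of solutions that are not
clean, and (ii) the behavior of unbounded branches when $q<m$.

\appendices

\section{Reduction to the Informative Features}\label{app:reduction}

The following published results are used.

\begin{fact}\label{fact:rmt}
\begin{enumerate}
\item[(i)] W.h.p.\ $\|E\|\le\sqrt N+2\sqrt m$, and if $N\ge m$, all singular values of $E$ are at
least $\sqrt N-2\sqrt m$ \cite[Theorem~II.13]{ds}.
\item[(ii)] If $N/m\to\infty$, the empirical spectral distribution of $(EE^\top-NI)/\sqrt{mN}$
converges to the semicircle law~\cite{baiyin}.
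\item[(iii)] If $N/m\to\rho\in(0,\infty)$, that of $EE^\top/m$ converges to the Marchenko--Pastur
law~\cite{mp}. This law puts mass $\min\{1,\rho\}$ on
$I_\rho\coloneqq((1-\sqrt\rho)^2,(1+\sqrt\rho)^2)$ and the rest at zero. Its Stieltjes transform
$s_\rho$ extends continuously to $I_\rho$, with positive imaginary part.
\item[(iv)] Let $\Pi$ be a uniformly random rank-$k$ orthogonal projection in $\R^l$, let $u$ be a
unit vector, and let $t\in(0,1)$. Then $|u^\top\Pi u-k/l|\le tk/l$ with probability at least
$1-2e^{-c_0kt^2}$, for an absolute constant $c_0>0$~\cite{dg}.
\end{enumerate}
\end{fact}

Let $K\coloneqq\Phi\Phi^\top=FF^\top+EE^\top$, and partition
\[
P=\begin{bmatrix}A&Y^\top\\Y&M\end{bmatrix},\qquad A\in\R^{d\times d}.
\]
The relations $P^2=P$ and $\lambda_qP\preceq\Phi^\top\Phi$ give
\begin{equation}\label{eq:blocks}
\begin{gathered}
Y^\top Y=A-A^2,\qquad MY=Y(I-A),\\
M-M^2=YY^\top,\qquad \lambda_qA\preceq F^\top F .
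\end{gathered}
\end{equation}
For an orthogonal matrix $O$, replacing $E$ by $EO^\top$ preserves the law of the data. It leaves $K$,
$A$, and $\tau$ unchanged, and maps $(Y,M)$ to $(OY,OMO^\top)$. This property is referred to as
\emph{rotation invariance}.

At a clean vector $(x,0)$, the two blocks of $J$ are
\begin{align*}
J_0(x)&=\mu A\clip(Ax/\tau)+\mu Y^\top\clip(Yx/\tau),\\
J_1(x)&=\mu Y\clip(Ax/\tau)+\mu M\clip(Yx/\tau).
\end{align*}
By~\eqref{eq:kkt}, $(x,0)\in\TP(x',0)$ if and only if
\begin{align}
F^\top(\mathbf g+\gamma SFx'-Fx)+J_0(x)&\in\mu\,\partial\|x\|_1,\label{eq:I}\\
\|E^\top(\mathbf g+\gamma SFx'-Fx)+J_1(x)\|_\infty&\le\mu .\label{eq:II}
\end{align}

\begin{lemma}\label{lem:unique}
Let $F$ have full column rank, let \eqref{eq:I} hold, and let \eqref{eq:II} hold strictly. If
$\theta<1$, then $\TP(x',0)=\{(x,0)\}$. If $x'=x$ and $\theta<1-\gamma$, then $(x,0)$ is the only
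solution of Problem~\ref{prob:main}.
\end{lemma}

\begin{IEEEproof}
Let $(x,0)+e$ be a second minimizer, respectively a second solution. Subtract the two instances
of~\eqref{eq:kkt} and multiply by $e^\top$. Monotonicity of $\partial\|\cdot\|_1$, \eqref{eq:hypo},
and $\|S\|=1$ give $(1-\theta)\|\Phi e\|^2\le0$, respectively $(1-\gamma-\theta)\|\Phi e\|^2\le0$. Thus
$\Phi e=0$, and so $Pe=0$ and $\Phi'e=0$. The left side of~\eqref{eq:kkt} is then the same at both
points. Strictness in~\eqref{eq:II} forces $e$ to be clean, and injectivity of $F$ gives $e=0$.
\end{IEEEproof}

\begin{lemma}\label{lem:basic}
Let $N\to\infty$.
\begin{enumerate}
\item[(i)] If a random $N\times d$ matrix $X$ has the same law as $OX$ for every orthogonal $O$, then
$\|X\|_{2\to\infty}=\|X\|\,O_P(\sqrt{(\log N)/N})$.
\item[(ii)] Let $\mathcal V$ be spanned by $\mathbf g$ and the columns of $F$ and $SF$. Uniformly over
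$r\in\mathcal V$,
\begin{align*}
\|E^\top r\|_\infty&\le O_P(\sqrt{\log N})\,\|r\|,\\
\|r\|&\le o_P(1)\,\|E^\top r\|_\infty .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Every nonzero column of $X$ has a uniformly distributed direction, and the largest entry of a
uniform unit vector is $O_P(\sqrt{(\log N)/N})$.

(ii) Given the trajectory, the projections of the columns of $E$ onto $\mathcal V$ are $N$ independent
standard Gaussian vectors in dimension at most $2d+1$. Their largest norm is $O_P(\sqrt{\log N})$, and
their convex hull w.h.p.\ contains any fixed ball.
\end{IEEEproof}

\section{Proofs of Theorem~\ref{thm:discount} and Propositions~\ref{prop:bias}
and~\ref{prop:proportional}}\label{app:discount}

Define $D_m\coloneqq\lambda_q(A-A^2)/m$. By~\eqref{eq:blocks}, $0\preceq D_m\preceq G_m$.

\begin{lemma}\label{lem:bounded}
Let $\liminf N/m>0$, and suppose that $B_m\coloneqq G_m-\gamma C_m-\theta D_m$ converges to an
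invertible matrix $B$. Then w.h.p.\ there is a clean solution $(\hat x,0)$ for which \eqref{eq:II} is
strict and
\begin{equation}\label{eq:reduced}
B_m\hat x\in b_m+\frac\mu m\big(A\clip(A\hat x/\tau)-\partial\|\hat x\|_1\big).
\end{equation}
Moreover, $\hat x\to B^{-1}\bar b$.
\end{lemma}

\begin{IEEEproof}
As a function of $\hat x$, the right side of~\eqref{eq:reduced} is upper semicontinuous and has
nonempty compact convex values. All of them lie within $2\sqrt d\,\mu/m$ of $b_m$. Kakutani's theorem
thus gives a solution $\hat x$ of~\eqref{eq:reduced}, and $\hat x\to B^{-1}\bar b$.

By Fact~\ref{fact:rmt}(i), $\lambda_q=O_P(N)$. By~\eqref{eq:blocks},
$\lambda_q\|Y\|\le\sqrt{\lambda_q}\,\|F\|=O_P(\sqrt{mN})$. Lemma~\ref{lem:basic}(i) then gives
$\|Y\|_{2\to\infty}=o_P(1)$ and
\begin{equation}\label{eq:rows}
\lambda_q\|Y\|_{2\to\infty}=O_P(\sqrt{m\log N})=o_P(\mu).
\end{equation}
Since $1/\tau\le\lambda_q/\mu$, w.h.p.\ no entry of $Y\hat x/\tau$ is clipped. By~\eqref{eq:blocks},
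\begin{align*}
J_0(\hat x)&=\mu A\clip(A\hat x/\tau)+m\theta D_m\hat x,\\
J_1(\hat x)&=\mu Y\clip(A\hat x/\tau)+\theta\lambda_qY(I-A)\hat x .
\end{align*}
The first line turns \eqref{eq:reduced} into \eqref{eq:I} with $x=x'=\hat x$. The second gives
$\|J_1(\hat x)\|_\infty=o_P(\mu)$. The residual in~\eqref{eq:II} lies in $\mathcal V$ and has norm
$O_P(\sqrt m)$. By Lemma~\ref{lem:basic}(ii), the left side of~\eqref{eq:II} is therefore $o_P(\mu)$.
\end{IEEEproof}

It remains to find the limit of $D_m$. The law of $EE^\top$ is invariant under orthogonal conjugation.
Hence, for a unit vector $u$ independent of $E$ and uniformly bounded functions $f=f_m$,
\begin{equation}\label{eq:isotropy}
u^\top f(EE^\top)u-\tfrac1m\tr f(EE^\top)\to0,
\end{equation}
because the difference has mean zero and variance $O(1/m)$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:discount}]
Put $\epsilon\coloneqq\sqrt{m/N}\to0$. Fact~\ref{fact:rmt}(i) and $\|F\|^2=O(m)$ give
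\begin{equation}\label{eq:K}
\|K/N-I\|=O_P(\epsilon),\qquad\|A\|=O_P(\epsilon^2).
\end{equation}
Let $\Pi_q$ project onto the $q$ leading eigenvectors of $K$. Then $A=F^\top K^{-1}\Pi_qF$, and so
$D_m=F^\top\Pi_qF/m+O_P(\epsilon)$.

The matrices $W\coloneqq(K-NI)/\sqrt{mN}$ and $W_0\coloneqq(EE^\top-NI)/\sqrt{mN}$ have norm $O_P(1)$
and differ by $O(\epsilon)$ in norm. Polynomial approximation gives $\|f(W)-f(W_0)\|\to0$ for every
bounded continuous $f$. By~\eqref{eq:isotropy} and Fact~\ref{fact:rmt}(ii), both the spectral measure
of $W$ at $u$ and the empirical spectral distribution of $W$ converge to the semicircle law. This law
has no atoms, so the distribution functions converge uniformly. Hence $u^\top\Pi_qu-q/m\to0$. Taking
$u\in\range F$ and polarizing yields
\begin{equation}\label{eq:Dm}
D_m=\frac qm\,G+o_P(1).
\end{equation}
Thus $B_m\to(1-\kappa)G-\gamma C$. Lemma~\ref{lem:bounded} gives (i), and Lemma~\ref{lem:unique}
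gives~(ii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:bias}]
Here $\theta=O(\mu/m)$, so $\hat x\to x_\gamma$, and w.h.p.\
$\partial\|\hat x\|_1=\{\sign x_\gamma\}$. By~\eqref{eq:reduced} and~\eqref{eq:K},
\begin{multline*}
(G_m-\gamma C_m)(\hat x-x_\gamma)=\big[b_m-(G_m-\gamma C_m)x_\gamma\big]\\
+\theta D_m\hat x-\frac\mu m\big(\sign x_\gamma+o_P(1)\big).
\end{multline*}
The bracket is $O_P(m^{-1/2})=o_P(\mu/m)$, and $(m/\mu)\theta D_m\to\chi G$ by~\eqref{eq:Dm}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:proportional}]
Let $\operatorname{Im}z>0$. By the Schur complement formula, the leading $d\times d$ block of
$(\Phi^\top\Phi/m-z)^{-1}$ equals
\[
-z^{-1}\big(I+F^\top(EE^\top/m-z)^{-1}F/m\big)^{-1}.
\]
By~\eqref{eq:isotropy} and Fact~\ref{fact:rmt}(iii), it converges to $-z^{-1}(I+s_\rho(z)G)^{-1}$.
Since $\|\Phi\|^2/m=O_P(1)$, the corresponding block of the spectral measure converges weakly. In an
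eigenbasis of $G$ the limit is diagonal. Its entry for the eigenvalue $\ell$ is a probability measure
$\nu_\ell$ with Stieltjes transform $-1/(z(1+\ell s_\rho(z)))$. On $I_\rho$, this measure has the
continuous positive density
\[
\frac{\ell\operatorname{Im}s_\rho(t)}{\pi t\,|1+\ell s_\rho(t)|^2}.
\]
Since $K-EE^\top$ has rank at most $d$, $\lambda_q/m$ converges to the point $t_\alpha\in I_\rho$
above which the Marchenko--Pastur law has mass $\alpha$. Consequently $A\to\omega(G)$, where
$\omega(\ell)\coloneqq\nu_\ell([t_\alpha,\infty))\in(0,1)$, and
\begin{equation}\label{eq:D}
D_m\to D\coloneqq t_\alpha\,\omega(G)(I-\omega(G))\succ0 .
\end{equation}
Also $D\preceq G$. By~\eqref{eq:dirichlet},
$x^\top(G-\gamma C-\theta D)x\ge(1-\gamma-\theta)x^\top Gx$, so this matrix is invertible.
Lemmas~\ref{lem:bounded} and~\ref{lem:unique} finish the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:average}}\label{app:average}

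Fix $L\coloneqq\max\{2/(1-\gamma),3t_*/\theta\}$ and let
$\mathcal X\coloneqq\{x:\|Fx\|\le L\mu\}$. W.h.p.\ $\|x\|=O(\mu/\sqrt m)$ on $\mathcal X$. The main
step is to compute $J$ on $\mathcal X$, where clipping does occur.

\begin{lemma}\label{lem:radial}
Under Assumption~\ref{ass:super}, uniformly over $x\in\mathcal X$,
\begin{align}
\|J_0(x)-\hk(x)F^\top Fx\|&=o_P(m),\label{eq:J0}\\
\|J_1(x)-\hk(x)E^\top Fx\|_\infty&=o_P(\mu).\label{eq:J1}
\end{align}
\end{lemma}

\begin{IEEEproof}
With $\epsilon=\sqrt{m/N}$, the assumptions give $\epsilon\sqrt{\log N}\to0$ and
$\mu\epsilon\sqrt m=o(m)$. The terms of $J_0$ and $J_1$ that contain $\clip(Ax/\tau)$ are
$O_P(\mu\epsilon)$ by~\eqref{eq:blocks} and~\eqref{eq:K}, and can be dropped. Put
$s\coloneqq\clip(Yx/\tau)$, so that $\|s\|\le\sqrt N$.

Since $q=m$, one has $Y=E^\top K^{-1}F$. Define
\[
\Delta\coloneqq\lambda_mY-E^\top F=E^\top(\lambda_mK^{-1}-I)F .
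\]
By~\eqref{eq:K}, rotation invariance, and Lemma~\ref{lem:basic}(i),
\begin{equation}\label{eq:Delta}
\begin{aligned}
\|\Delta\|&=O_P(\epsilon\sqrt{mN}),\\
\|\Delta\|_{2\to\infty}&=O_P(\epsilon\sqrt{m\log N}).
\end{aligned}
\end{equation}

\emph{Informative block.} Let the columns of $U$ be an orthonormal basis of $\range F$, chosen as a
function of $F$. Then $\Gamma\coloneqq E^\top U$ is a standard Gaussian $N\times d$ matrix. Put
$y\coloneqq(\theta/\mu)U^\top Fx$, so that $\|y\|=\theta\|Fx\|/\mu\le L$ and
$Yx/\tau=\Gamma y+(\theta/\mu)\Delta x$. By~\eqref{eq:K} and~\eqref{eq:Delta},
\begin{align*}
\|s-\clip(\Gamma y)\|&=O_P(\epsilon\sqrt N),\\
\|Y^\top-F^\top U\Gamma^\top/N\|&=O_P(\epsilon\sqrt{m/N}).
\end{align*}
For $\xi\sim\mathcal N(0,I_d)$, integration by parts gives $\Ex\,\xi\clip(\xi^\top y)=p(\|y\|)y$. The
integrand is Lipschitz in $y$ with the square-integrable constant $\|\xi\|^2$. Such a class, indexed by
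a bounded subset of $\R^d$, is Donsker \cite[Example~19.7]{vdv}. Hence
\[
\sup_{\|y\|\le L}\|\Gamma^\top\clip(\Gamma y)/N-p(\|y\|)y\|=O_P(N^{-1/2}).
\]
Since $F^\top Uy=(\theta/\mu)F^\top Fx$, these estimates combine into
\begin{equation}\label{eq:Ys}
Y^\top s=\hk(x)F^\top Fx/\mu+O_P(\epsilon\sqrt m),
\end{equation}
which proves~\eqref{eq:J0}.

\emph{Irrelevant block.} W.h.p.\ $0\prec A\prec I$, so $Y$ has rank $d$. Let $\Pi$ project onto
$\range Y$. By~\eqref{eq:blocks}, $M$ commutes with $\Pi$, $M\Pi=YA^{-1}Y^\top$, and
$M'\coloneqq M(I-\Pi)$ is an orthogonal projection. Its trace is $(m-\tr A)-\tr(I-A)=m-d$.

From $\lambda_mA=F^\top F+O_P(\epsilon m)$ and~\eqref{eq:Ys},
\[
(\lambda_mA)^{-1}Y^\top s=\hk(x)x/\mu+O_P(\epsilon/\sqrt m).
\]
Multiplying by $\lambda_mY=E^\top F+\Delta$ and using \eqref{eq:rows} and~\eqref{eq:Delta} gives
\[
\|M\Pi s-\hk(x)E^\top Fx/\mu\|_\infty=O_P(\epsilon\sqrt{\log N}).
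\]

It remains to show that $\|M's\|_\infty=o_P(1)$ uniformly. Condition on the trajectory, $K$, and $Y$.
This fixes $s$ as a function of $y$. By invariance under the rotations that fix $Y$, $M'$ is a
uniformly random projection of rank $m-d$ in $(\range Y)^\perp$. Take a $(1/N)$-net of the ball in
which $y$ ranges, with $O(N^d)$ points. Apply Fact~\ref{fact:rmt}(iv) with $t$ a large multiple of
$\sqrt{(\log N)/m}$, which tends to zero. Polarization and a union bound give, w.h.p., for all net
points and all $j$,
\[
|(M's)_j|\le\frac mN\,|((I-\Pi)s)_j|+O\Big(\frac{\sqrt{m\log N}}{N}\Big)\|s\| .
\]
Lemma~\ref{lem:basic}(i), applied to $Y(Y^\top Y)^{-1/2}$, shows that
$\|\Pi s\|_\infty=O_P(\sqrt{\log N})$. The right side above is thus $O_P(\epsilon\sqrt{\log N})$.
Finally, $s$ is $O_P(\sqrt N)$-Lipschitz in $y$, so the bound extends from the net to $\mathcal X$.
\end{IEEEproof}

Three consequences are needed. Suppose that $(x,x')$ satisfies~\eqref{eq:I}.

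First, multiply \eqref{eq:I} by $x^\top$ and use
$x^\top J_0(x)\le\mu\sqrt n\,\|P(x,0)\|\le\mu\sqrt{n/\lambda_m}\,\|Fx\|$. Since $n/\lambda_m\to1$ and
$\|\mathbf g\|=o(\mu)$, w.h.p.
\begin{equation}\label{eq:apriori}
\|Fx\|\le\gamma\|Fx'\|+2\mu .
\end{equation}
Hence $x'\in\mathcal X$ implies $x\in\mathcal X$, and every clean solution lies in $\mathcal X$.

Second, let $x,x'\in\mathcal X$, and write $x=ac+h$, $x'=a'c+h'$, and $\hk=\hk(x)$.
By~\eqref{eq:J0},
\begin{equation}\label{eq:limit}
(1-\hk)G_mx=b_m+\gamma C_mx'+o_P(1).
\end{equation}
By~\eqref{eq:constants}, this splits into
\begin{align}
(1-\hk)a&=\bar g+\gamma a'+o_P(1),\label{eq:a}\\
(1-\hk)G_mh&=\bar b-\bar gGc+\gamma C_mh'+o_P(1),\label{eq:h}
\end{align}
with uniform error terms. Moreover,
\begin{equation}\label{eq:kah}
\hk=\theta\,p\big(t_*\sqrt{a^2+h^\top G_mh}\,/R\big).
\end{equation}

Third, by~\eqref{eq:J1}, the left side of~\eqref{eq:II} equals $\|E^\top r\|_\infty+o_P(\mu)$, where
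\[
r\coloneqq\mathbf g+\gamma SFx'-(1-\hk)Fx\in\mathcal V .
\]
By~\eqref{eq:a}, the large constant components in $r$ cancel, and
$\|r\|=O(\sqrt m)(1+\|h\|+\|h'\|)$. By Lemma~\ref{lem:basic}(ii), \eqref{eq:II} therefore holds
strictly provided that
\begin{equation}\label{eq:clean}
(1+\|h\|+\|h'\|)\sqrt{\log N}=o(R).
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:average}]
\emph{Existence.} By~\eqref{eq:dirichlet} and compactness, there is $\zeta\in(0,1)$ such that w.h.p.\
$h^\top C_mh\le\zeta h^\top G_mh$ whenever $c^\top G_mh=0$. Choose $\delta\in(0,1/2)$ so small that
$\eta\coloneqq1-\theta p((1-\delta)t_*)-\gamma\zeta>0$. For a large constant $H$, let
\[
\mathcal K\coloneqq\{x:|a(x)-R|\le\delta R,\ h(x)^\top G_mh(x)\le H^2\}.
\]
W.h.p.\ this is a compact convex subset of $\mathcal X$. Put
$V(x)\coloneqq[F^\top(Fx-\gamma SFx-\mathbf g)-J_0(x)]/m$. Compose $x\mapsto x-V(x)$ with the
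proximity operator of $(\mu/m)\|\cdot\|_1$ restricted to $\mathcal K$. Brouwer's theorem, applied to
this map, gives $x\in\mathcal K$ and $v\in V(x)+(\mu/m)\partial\|x\|_1$ with
\begin{equation}\label{eq:vi}
v^\top(\tilde x-x)\ge0\quad\text{for all }\tilde x\in\mathcal K .
\end{equation}
By~\eqref{eq:J0} and~\eqref{eq:constants},
\begin{align*}
h^\top v&\ge\eta\,h^\top G_mh-O(\|h\|),\\
c^\top v&=(1-\gamma-\hk)a+O(1),
\end{align*}
where the implied constants do not depend on $H$. If $h^\top G_mh=H^2$, then $h^\top v>0$, and
$\tilde x=ac$ violates~\eqref{eq:vi}. If $a=(1\pm\delta)R$, then \eqref{eq:kah} shows that
$\pm c^\top v$ is positive and of order $R$, and $\tilde x=Rc+h$ violates~\eqref{eq:vi}. So $x$ is
interior to $\mathcal K$ and $v=0$, which is \eqref{eq:I} with $x'=x$. Since $h$ is bounded,
\eqref{eq:clean} holds. Thus $x^+\coloneqq x$ gives a clean solution. The set $-\mathcal K$ yields
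$x^-$ in the same way.

\emph{Limits.} It suffices to work along a subsequence on which all the uniform $o_P(1)$ terms vanish
almost surely. Take any sequence of clean solutions. Since they lie in $\mathcal X$, $\|Fx\|/\mu$ may be
assumed to converge.

If the limit is zero, then $\hk\to\theta$. Under the hypothesis of (ii), \eqref{eq:limit} gives
$x\to\bar x(\theta)$.

Suppose that the limit is positive. By~\eqref{eq:II}, $\|E^\top r\|_\infty=O(\mu)$, so
Lemma~\ref{lem:basic}(ii) gives $\|r\|=o(\mu)$. Since $S$ is orthogonal and $\hk\le1$,
\[
|\gamma-(1-\hk)|\,\|Fx\|\le\|r\|+\|\mathbf g\|=o(\mu).
\]
Hence $1-\hk\to\gamma$. Multiplying \eqref{eq:h} by $h^\top$ gives
$(1-\hk-\gamma\zeta)h^\top G_mh\le O(\|h\|)$, so $h$ is bounded. By~\eqref{eq:h} again, every limit
point of $\gamma h$ solves~\eqref{eq:poisson}. Thus $h\to h_*/\gamma$, and \eqref{eq:kah} gives
$|a|/R\to1$.

The solutions $x^\pm$ belong to the second case, which proves (i). The two cases together, with
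Theorem~\ref{thm:discount}(i) for the existence of the third group, prove~(ii).

\emph{Failure of the weak MVI.} The mapping $J$ does not depend on $\mathbf g$, and
$\one\in\mathcal V$. The existence proof therefore applies simultaneously to all loss vectors
$\mathbf g-t\one$ with $|t|\le1$. Fix data for which it applies, and let $w^*$ satisfy
$\one^\top\Phi w^*\le0$. For $t\in(0,1]$, let $w_t\in\mathcal K\times\{0\}$ solve the problem with loss
vector $\mathbf g-t\one$. Then $v_t\coloneqq-t\Phi^\top\one\in\mathcal A(w_t)$, and
\[
v_t^\top(w_t-w^*)\le-tmR/2,\qquad\|v_t\|^2=t^2\|\Phi^\top\one\|^2 .
\]
For any $\varpi$, this violates~\eqref{eq:mvi} once $t$ is small. If $\one^\top\Phi w^*>0$, use
$-\mathcal K$ and $t<0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:iteration}}\label{app:iteration}

By the symmetry $g\mapsto-g$, it suffices to treat $\bar g>0$.

\emph{A contracting norm.} The matrix $G^{-1}C$ represents the transition operator followed by the
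orthogonal projection onto the span of $\varphi$, in the stationary $L^2$ space. Both factors are
nonexpansive. An eigenfunction whose eigenvalue has modulus one loses no norm in the projection. It is
therefore an eigenfunction of the transition operator, and it is constant by aperiodicity. Hence
$T_0\coloneqq G^{-1}C-cc^\top G$ has spectral radius less than one. Choose a norm $|\cdot|$ on $\R^d$
and $\zeta<1$ with $|T_0|<\zeta$. Then $T_m\coloneqq G_m^{-1}C_m-cc^\top G_m$ satisfies $|T_m|\le\zeta$
w.h.p. Equation~\eqref{eq:h} becomes
\begin{equation}\label{eq:hrec}
(1-\hk)h=(I-T_0)h_*+\gamma T_mh'+o_P(1).
\end{equation}

\emph{The iterates are clean.} Let $H_0\coloneqq|(I-T_0)h_*|+1$. Choose $\nu\in(0,1)$ with
$\zeta(1-\theta)^{-\nu}<1$, and then $H$ so large that
\[
(1-\theta)^{-\nu}\big(H_0(\bar g/2)^{\nu-1}+\zeta H\big)\le H .
\]
The set $\mathcal I\coloneqq\{x\in\mathcal X:a(x)\ge0,\ |h(x)|\le Ha(x)^{1-\nu}\}$ contains $0$. Let
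$x'\in\mathcal I$. By~\eqref{eq:hypo}, the objective of $\TP(x',0)$ is strongly convex on the clean
vectors. Its minimizer $(x,0)$ among them satisfies~\eqref{eq:I}, and $x\in\mathcal X$
by~\eqref{eq:apriori}.

Put $\sigma\coloneqq(1-\hk)^{-1}\in[1,(1-\theta)^{-1}]$ and $u\coloneqq a/\sigma$. By~\eqref{eq:a},
$u\ge\bar g/2+\gamma a'$. By~\eqref{eq:hrec},
\[
|h|\le\sigma\big(H_0+\gamma\zeta H(a')^{1-\nu}\big)\le\sigma\big(H_0+\zeta Hu^{1-\nu}\big).
\]
Therefore $|h|/a^{1-\nu}\le\sigma^\nu(H_0u^{\nu-1}+\zeta H)\le H$, and $x\in\mathcal I$. On
$\mathcal I$ one has $|h|=O(R^{1-\nu})$, so \eqref{eq:clean} holds by the growth condition on $\mu$.
Lemma~\ref{lem:unique} gives $\TP(x',0)=\{(x,0)\}$. All estimates are uniform in $x'$. By induction,
w.h.p.\ every iterate is unique, is clean, and lies in $\mathcal I$.

\emph{The constant component.} On $\mathcal I$, \eqref{eq:kah} reads $\hk=\theta p(t_*a/R)+o(1)$. Fix
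a small $\delta>0$. By~\eqref{eq:a}, the following hold w.h.p.\ for all consecutive iterates $x',x$.
\begin{itemize}
\item If $a\le(1-\delta)R$, then $1-\hk\le\gamma$, and so $a\ge a'+\bar g/2$.
\item If $a\ge(1+\delta)R$, then $(1-\hk-\gamma)a>2\bar g$, and so $a<a'$.
\end{itemize}
By the second statement, $a(x^{(k)})$ never reaches $(1+\delta)R$. By the first, it exceeds
$(1-\delta)R$ after finitely many steps and never falls back.

\emph{The centered component.} From then on, $\gamma\sigma=1+O(\delta)+o(1)$. With
$\hat h\coloneqq h_*/\gamma$, \eqref{eq:hrec} gives
\[
h-\hat h=\gamma\sigma T_m(h'-\hat h)+(\gamma\sigma-1)\hat h+o_P(1).
\]
For small $\delta$, it follows that
$|h-\hat h|\le\frac{1+\zeta}2|h'-\hat h|+O(\delta)+o_P(1)$. Hence
$\limsup_ke_+(x^{(k)})=O(\delta)+o_P(1)$. Since $\delta$ is arbitrary, the theorem follows.
\hfill\IEEEQED

\end{document}
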